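# Overestimation Slows Adaptive Memory Momentum: A Sharp Learning Rate Threshold and Exact Worst-Case Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Memory Momentum selects the heavy ball coefficient from a two-plane model of the loss. Its deterministic version, AM-MGD, lets the momentum plane overestimate the loss, and it was proposed without a convergence guarantee. We determine which guarantees are possible with a constant learning rate $\eta$ and regularization $\lambda=0$, the setting of the original convex experiments. The method converges on all $L$-smooth convex functions with bounded sublevel sets if and only if $\eta L\le 2/7$. In that range its worst-case error on this class, over all dimensions, is $T^{-1/(1+\eta L)+o(1)}$, polynomially worse than gradient descent. On strongly convex quadratics, in the same range, the exact worst-case exponent is $1/(\eta L)-1/2$, so even linear convergence fails. At the original choice $\eta=1/L$, the error is eventually at least $T^{-1/2-\varepsilon}$ on every quadratic that is close enough to isotropic without being isotropic, from every start that is not close to an eigenvector.

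## 1 INTRODUCTION

Momentum methods move along a running average of gradients:
$$
d_{t+1}=\beta_t d_t+(1-\beta_t)\nabla f(x_t),\qquad x_{t+1}=x_t-\eta d_{t+1}. \tag{1}
$$
Topollai and Choromanska (2025) obtain $\beta_t$ from a proximal step on the maximum of two planes. One is tangent to $f$ at $x_t$. The other has slope $d_t$ and takes a chosen value $\hat f(x_t)$ at $x_t$. Bundle methods would keep this second plane below the loss. The authors instead set $\hat f(x_t)=f(x_{t-1})$, report that this overestimation is faster, and support it with a one-step argument on quadratics. The resulting method, AM-MGD, beats tuned constant momentum in most of their convex experiments.

Their convergence theorems concern a different rule, in which the loss difference is linearized and $\beta_t$ is capped below one. What can be proved about the overestimating rule itself? Does it accelerate, or at least match gradient descent? We show that in the worst case it does neither. **For $\lambda=0$ and constant $\eta$, we prove the following.**

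**i) Learning rate threshold.** AM-MGD converges on all $L$-smooth convex functions with bounded sublevel sets exactly when $\eta L\le2/7$. Above the threshold it stops permanently at a non-optimal point of some scalar quadratic.

**ii) Convex rate.** For $\eta L\le2/7$, the error on this class is $O(T^{-1/(1+\eta L)})$. A construction whose dimension grows with $T$ shows that the exponent is exact. It equals $7/9$ at the threshold and is always below the exponent $1$ of gradient descent.

**iii) Quadratic rate.** For $\eta L\le2/7$, the exact worst-case exponent on strongly convex quadratics is $1/(\eta L)-1/2$. The lower bound holds already in the plane, for condition numbers slightly above one and starts away from the eigenvectors. It also holds at $\eta=1/L$.

## 2 RELATED WORK

### 2.1 Momentum Methods

Heavy ball accelerates on quadratics (Polyak, 1964), and the method of Nesterov (1983) attains $O(T^{-2})$ on smooth convex functions. With suitable constant parameters, heavy ball has an averaged $O(1/T)$ rate, and a linear rate under strong convexity (Ghadimi et al., 2015). It can also cycle (Lessard et al., 2016), and Goujaud et al. (2025) use cycles to rule out acceleration with constant parameters. Ma and Zhang (2026) prove an $\Omega(T^{-(1+\sqrt5)/2}/\log T)$ bound for predetermined schedules. These results do not cover coefficients computed from the trajectory. The general lower bound $\Omega(T^{-2})$ (Nemirovski and Yudin, 1983) does apply to AM-MGD, and we know of no stronger previous one.

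### 2.2 Model-Based Optimization

Two-plane models come from aggregation in bundle methods (Kiwiel, 1983; Liang and Monteiro, 2021). Their analyses use lower models and null steps, and AM-MGD has neither. With $\hat f(x_t)=f(x_t)$, the new direction is the shortest vector between $d_t$ and the gradient, as in Wolfe (1975) and the method of shortest residuals (Dai and Yuan, 1999). That choice shares the property, central below, that $\|d_t\|$ never increases.

### 2.3 Adaptive Methods

The closest earlier phenomenon is the jamming of the Fletcher–Reeves method. Powell (1977) showed on a two-variable quadratic that a direction almost orthogonal to the gradient can stay that way, which makes the linear rate arbitrarily poor. For AM-MGD we show that this state arises from the standard initialization and keeps getting worse. Kuruzov et al. (2026) exhibit unaccelerated, but still linear, trajectories of subspace methods with long memory.

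Our convex example uses the classical device of exposing new directions one at a time. It also uses smooth convex interpolation (Taylor et al., 2017; Azagra and Mudarra, 2017).

## 3 METHOD AND RESULTS

### 3.1 A Simple Example

Write $g_t=\nabla f(x_t)$. AM-MGD with $\lambda=0$ starts with $d_1=g_0$ and $x_1=x_0-\eta d_1$. It then runs (1) with
$$
\beta_t=\operatorname{Clip}_{[0,1]}\left(\frac{\big(f(x_{t-1})-f(x_t)\big)/\eta-\langle d_t-g_t,g_t\rangle}{\|d_t-g_t\|^2}\right). \tag{2}
$$
If $d_t=g_t$ the coefficient has no effect, and we set $\beta_t=1$.

Take $f(x)=x^2/3$, $\eta=1$ and $x_0=3$. Then $\beta_1=1$, $\beta_2=1/4$ and $d_3=0$. Whenever $d_t=0$, formula (2) returns $\beta_t=1$. The iterates are therefore $3,1,-1,-1,-1,\dots$, although $\eta L=2/3$.

### 3.2 The Cost of Overestimation

For convex $f$, Lemma A.1 gives
$$
\|d_{t+1}\|^2=\beta_t\|d_t\|^2-(1-\beta_t)D_t/\eta,\qquad D_t=f(x_{t-1})-f(x_t)-\eta\langle g_t,d_t\rangle\ge0 .
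$$
So the method loses speed whenever it changes direction, and it never regains that speed. Our examples keep it turning. Then $\|d_t\|^2$ decays like $(f(x_t)-f^*)^\gamma$ for some $\gamma>1$. A step lowers the loss by about $\eta\|d_t\|^2/2$, which leads to an error of order $t^{-1/(\gamma-1)}$. The proofs make this picture precise and identify the largest possible $\gamma$.

### 3.3 Convergence Guarantees and Lower Bounds

Throughout, $s=\eta L$, and the iterates follow (1) and (2).

**Assumption 3.1 (Smoothness and convexity).** The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ attains its minimum $f^*$ at a point $x^*$.

**Assumption 3.2 (Bounded sublevel set).** Every $x$ with $f(x)\le f(x_0)$ satisfies $\|x-x^*\|\le R$.

**Theorem 3.3 (Learning Rate Threshold).** *If $s\le2/7$, then $f(x_t)$ decreases to $f^*$ under Assumptions 3.1 and 3.2. If $s>2/7$, there is $a\in(0,L]$ such that on $f(x)=ax^2/2$, from every $x_0\ne0$, the iterates are eventually constant and nonzero.*

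**Theorem 3.4 (Convex Rate).** *Let $0<s\le2/7$.*

*(a) Under Assumptions 3.1 and 3.2, for every $T\ge1$,*
$$
f(x_T)-f^*\le C_s\,LR^2\,T^{-1/(1+s)},
$$
*where $C_s$ depends only on $s$.*

*(b) For every $\varepsilon>0$ there is $c_{s,\varepsilon}>0$ with the following property. For every $T\ge1$, some instance of dimension at most $T+2$ satisfies both assumptions and*
$$
f(x_T)-f^*\ge c_{s,\varepsilon}\,LR^2\,T^{-1/(1+s)-\varepsilon}.
$$

**Theorem 3.5 (Quadratic Rate).** *Let $f(x)=\frac12x^\top Ax$ on $\mathbb R^n$, where $A$ has smallest eigenvalue $\mu>0$ and largest eigenvalue $L$.*

*(a) If $s\le2/7$, then $f(x_t)=O(t^{-(1/s-1/2)})$, with a constant depending on $A$, $x_0$ and $\eta$.*

*(b) Let $s\in(0,2/7]\cup\{1\}$, $n\ge2$ and $\varepsilon>0$. There is $\kappa_0=\kappa_0(s,n,\varepsilon)>1$ such that, whenever $1<L/\mu\le\kappa_0$ and $x_0\neq0$ satisfies*
$$
\operatorname{dist}(Ax_0,\mathbb Rx_0)\ge\varepsilon(L-\mu)\|x_0\|, \tag{3}
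$$
*we have $f(x_t)\ge t^{-(1/s-1/2)-\varepsilon}$ for all sufficiently large $t$.*

In the plane, (3) excludes only the directions within angle $O(\varepsilon)$ of an eigenvector. On the same quadratics, gradient descent with the same learning rate contracts the distance to the minimizer by the factor $1-\eta\mu$ at every step.

## 4 DISCUSSION AND FUTURE WORK

AM-MGD can be given a convergence theory, but no constant learning rate gives it the worst-case rate of gradient descent. The convex lower bound also survives regularization. For fixed $\lambda\ge0$, the original rule gives $g_t$ the weight $\min\{1-\beta_t,1/(1+\lambda)\}$, with $\beta_t$ as in (2). Our hard trajectory keeps $1-\beta_t$ arbitrarily small, so Theorem 3.4(b) holds for every fixed $\lambda$.

The results have limits. The example in Theorem 3.3 needs an exactly tuned curvature. Theorem 3.5(b) is asymptotic and concerns well-conditioned problems, so it does not conflict with the reported experiments. The capped stochastic variants are not covered.

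Open questions include (i) the convex exponent in a fixed dimension, (ii) whether $R$ can be replaced by $\|x_0-x^*\|$ in the upper bound, and (iii) the behavior from typical starts on ill-conditioned quadratics.

# Supplement

## A ONE-STEP IDENTITIES

Replacing $f$ by $\eta(f-f^*)$ leaves the iterates unchanged. We therefore take $\eta=1$ and $f^*=0$, with $f$ convex and $s$-smooth. We assume $g_0\ne0$, since otherwise $x_0$ is optimal. Write $y^+=\max\{y,0\}$ and
$$
f_t=f(x_t),\qquad \Delta_t=f_{t-1}-f_t,\qquad v_t=\|d_t\|,\qquad \alpha_t=1-\beta_t .
$$
When the denominators are nonzero, set
$$
p_t=\frac{\langle g_t,d_t\rangle}{v_t^2},\qquad q_t=\frac{\langle g_t,d_{t+1}\rangle}{v_{t+1}^2},\qquad m_t=\frac{\Delta_t}{v_t^2},\qquad \sigma_t=\frac{v_{t+1}^2}{v_t^2},
$$
$$
c_t=m_t-p_t\in[0,s/2],\qquad e_t=1-2p_t-c_t .
$$
Thus $m_t=(1+c_t-e_t)/2$. The numerator in (2) equals $\|g_t\|^2+c_tv_t^2\ge0$, so the clip at zero never acts. Call step $t$ *active* if $\alpha_t>0$.

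**Lemma A.1.** *Let $d_t\neq0$. Step $t$ is active exactly when $e_t>0$, and then $\alpha_t=e_tv_t^2/\|d_t-g_t\|^2$. Moreover,*
$$
\langle d_{t+1},d_t-g_t\rangle\le\Delta_t,\quad\text{with equality at active steps}, \tag{4}
$$
$$
\sigma_t=1-(1+c_t)\alpha_t,\qquad \alpha_t\|g_t\|^2\le\beta_te_t^+v_t^2 . \tag{5}
$$
*If also $d_{t+1}\ne0$, then*
$$
\sigma_t(2q_t-1+c_t)=\beta_t|e_t|-\alpha_tc_t(1+c_t). \tag{6}
$$

*Proof.* Drop the index $t$. We have
$$
\|d-g\|^2-\|g\|^2-cv^2=ev^2=\langle d,d-g\rangle-\Delta .
$$
This gives the formula for $\alpha$. Since $d_{t+1}=d-\alpha(d-g)$, it also gives (4). At inactive steps, (5) and (6) are immediate.

At active steps, $\beta\|d-g\|^2=\|g\|^2+cv^2$, which gives the inequality in (5). It also gives
$$
v_{t+1}^2=\beta v^2+\alpha\|g\|^2-\alpha\beta\|d-g\|^2=(\beta-\alpha c)v^2 .
$$
By (4), $\sigma q=1-\alpha(1-p)-p-c$. Subtracting $(1-c)\sigma$ from twice this expression,
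$$
\sigma(2q-1+c)=e-\alpha(1-2p+c^2). \tag{7}
$$
This is (6), because $1-2p=e+c$. ∎

On a quadratic with Hessian $A$, we have $c_t=d_t^\top Ad_t/(2v_t^2)$ and $p_{t+1}=q_t-2c_{t+1}$. Put $r_t=\beta_t/\sigma_t=1+\alpha_tc_t/\sigma_t$. Then (6) gives
$$
e_{t+1}=1-2q_t+3c_{t+1}=c_t+3c_{t+1}-r_t|e_t|+(1+c_t)(r_t-1). \tag{8}
$$

**Lemma A.2.** *If $s\le2/7$, then for every $t\ge1$,*
$$
d_t\ne0,\qquad p_t\ge\tfrac17,\qquad m_t\ge\tfrac27,\qquad v_{t+1}\ge v_t/7 .
$$

*Proof.* We show by induction that $d_t\neq0$ and $q_{t-1}\ge\frac12-\frac s4$. This holds for $t=1$ because $q_0=1$. If it holds at $t$, smoothness gives
$$
p_t\ge q_{t-1}-s\ge\tfrac12-\tfrac{5s}4\ge\tfrac17\ge c_t,\qquad m_t\ge q_{t-1}-\tfrac s2\ge\tfrac27 .
$$
At an inactive step, $d_{t+1}=d_t$ and $q_t=p_t\ge(1-c_t)/2$.

At an active step, $p_t<1/2$. Hence $\langle d_{t+1},d_t\rangle\ge p_tv_t^2$ and $v_{t+1}\ge v_t/7$. Also $\|d_t-g_t\|\ge(1-p_t)v_t$ and $c_t\le p_t$, so
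$$
\alpha_t(1-2p_t+c_t^2)\le\alpha_t(1-p_t)^2\le e_t .
$$
By (7), again $q_t\ge(1-c_t)/2\ge\frac12-\frac s4$. ∎

## B PROOF OF THEOREM 3.3

Convergence for $s\le2/7$ follows from Lemma A.2 and Theorem 3.4(a), which is proved in Section C.

For the converse, let $f(x)=ax^2/2$ and $w=(2+a)/4$. Here $p_t=m_t-a/2$ and $e_t=2(w-m_t)$. At an active step, (4) gives $d_{t+1}=m_td_t/(1-p_t)$. If $m_t\ne0$, it follows that $q_t=p_t(1-p_t)/m_t$. Since $m_{t+1}=q_t-a/2$, we obtain
$$
m_1=1-\frac a2,\qquad m_{t+1}=\Phi_a(m_t),\qquad
\Phi_a(m)=\begin{cases}m-a,& m\ge w,\\ 2w-m-aw/m,& m<w,\ m\ne0.\end{cases} \tag{9}
$$
This recursion does not depend on $x_0\neq0$, and $\Phi_a(m)$ is jointly continuous for $m\ne0$. If $m_t=0$, then $d_{t+1}=0$ and $g_t=-ad_t/2\ne0$. The method then stays at $x_t\ne0$ forever.

Let $s>2/7$, and suppose that $m_t(a)\ne0$ for all $t$ and all $a\in(2/7,s]$. By Lemma A.2, $m_t(2/7)>0$ for all $t$. By induction, each $m_t$ is continuous and nonvanishing on $[2/7,s]$. It is therefore positive there.

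However, for every $m>0$,
$$
m-\Phi_a(m)\ge\min\{a,\ 2\sqrt{2aw}-2w\},
$$
and the right side is positive when $a>2/7$. So $m_t(s)$ cannot remain positive, a contradiction. ∎

## C PROOFS OF THE UPPER BOUNDS

We prove Theorems 3.4(a) and 3.5(a) together. Let $x^*=0$ and $P_t=\langle x_t,d_t\rangle$, so that
$$
P_{t+1}=\beta_tP_t+\alpha_t\langle x_t,g_t\rangle-v_{t+1}^2 . \tag{10}
$$
By (4), $\langle d_{t+1},d_t-d_{t+1}\rangle=\alpha_t\Delta_t\ge0$. Hence
$$
v_{t+1}^2\le\langle d_{t+1},d_t\rangle\le\Delta_t+\langle g_t,d_{t+1}\rangle . \tag{11}
$$

**Lemma C.1.** *Let $s\le 2/7$. In the convex case set $b=1$, $\theta=1/2$ and $H_t=2f_{t-1}-P_t$. In the quadratic case set $b=\theta=1-s/2$ and $H_t=f_{t-1}+f_t-bP_t$. In both cases,*
$$
H_{t+1}\le H_t-\alpha_t(2\theta f_t-bP_t).
$$

*Proof.* In the convex case, $0\le\langle g_t,d_t\rangle\le\Delta_t$, so (11) gives $v_{t+1}^2\le2\Delta_t+\alpha_t\|g_t\|^2$. Smoothness and convexity give
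$$
\langle x_t,g_t\rangle\ge f_t+\frac{\|g_t\|^2}{2s}\ge f_t+\|g_t\|^2 .
$$
Substitute both bounds into (10).

In the quadratic case, $\langle x_t,g_t\rangle=2f_t$. Also $\Delta_{t+1}\ge\langle g_t,d_{t+1}\rangle-\frac s2v_{t+1}^2$, so (11) gives $f_{t-1}-f_{t+1}\ge bv_{t+1}^2$. Substitute into (10) again. ∎

Put $\xi_t=v_t(\|x_t\|+v_t)$. At an active step, $m_t\le1$ and $e_t\le1$. Thus $H_t\le2f_t+2v_t^2+|P_t|$. By (5), $\alpha_t\|g_t\|\le v_t$, and so $\alpha_tf_t\le v_t\|x_t\|$. It follows that, at every step,
$$
H_{t+1}^+\le(1-\theta\alpha_t)H_t^++2\alpha_t\xi_t,\qquad \alpha_tH_t^+\le3\xi_t .
$$
Let $\nu=\theta/(1+s/2)<1$ and $\phi_t=H_t^+/v_t^{2\nu}$. Since $\sigma_t\ge1/49$, (5) gives $\sigma_t^{-\nu}\le1+\theta\alpha_t+C\alpha_t^2$. Therefore
$$
\phi_{t+1}\le\phi_t+C\alpha_t(\|x_t\|+v_t)\,v_t^{1-2\nu}. \tag{12}
$$
For $0<z\le2$, (5) also gives $v_{t+1}^z\le(1-z\alpha_t/2)v_t^z$. Summing,
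$$
\sum_t\alpha_tv_t^z\le 2v_1^z/z . \tag{13}
$$

*Convex case.* Scale to $R=1$. The loss decreases, so $\|x_t\|\le1$, and $v_t\le v_1\le s$. Here $2\nu=2/(2+s)<1$. From $f_0\le v_1$ we get $\phi_1\le3$. By (12) and (13), $\phi_t\le C$. Hence $2f_t\le H_t+|P_t|\le Cv_t^{2\nu}$, with $C$ depending only on $s$.

*Quadratic case.* Strong convexity and $2f_t\le H_t+\|x_t\|v_t$ give $\|x_t\|^2\le C(1+\phi_t)v_t^{2\nu}$. Then (12) yields
$$
1+\phi_{t+1}\le(1+C\alpha_tv_t^{1-\nu})(1+\phi_t).
$$
By (13), $\phi_t$ is bounded, and again $f_t\le Cv_t^{2\nu}$.

In both cases Lemma A.2 gives $f_{t-1}\ge f_t+f_t^\gamma/C$, where $\gamma=1/\nu$. For large $C'$, the sequence $y_t=C't^{-1/(\gamma-1)}$ satisfies $y_1\ge f_1$ and $y_{t-1}\le y_t+y_t^\gamma/C$ for $t\ge2$. Induction gives $f_t\le y_t$. Finally, $1/(\gamma-1)$ equals $1/(1+s)$ in the convex case and $1/s-1/2$ in the quadratic case. ∎

## D PROOF OF THE CONVEX LOWER BOUND

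We prescribe a trajectory in a Hilbert space, made of long straight runs joined by short turns. The turns have the largest allowed curvature and remove speed, while the runs lower the loss. We then show that one smooth convex function produces this trajectory.

### D.1 Interpolation and Turns

The first lemma is the known interpolation criterion cited in Section 2.3. We include a proof because we also need bounded sublevel sets.

**Lemma D.1.** *Let $(x_i,g_i,f_i)$ be a bounded family that includes a triple $(x^*,0,0)$. Suppose that, for all $i,j$,*
$$
f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\frac{\|g_i-g_j\|^2}{2s}. \tag{14}
$$
*Then some convex $s$-smooth function with bounded sublevel sets has these values and gradients.*

*Proof.* Put $z_i=x_i-g_i/s$ and $h_i=f_i-\|g_i\|^2/(2s)$. Then (14) reads $h_i\ge h_j+\langle g_j,z_i-z_j\rangle$. Take a closed ball $\mathcal B$ containing every $z_i$. Define $h(z)=\sup_j\{h_j+\langle g_j,z-z_j\rangle\}$ on $\mathcal B$, and $h=+\infty$ elsewhere. Then $h\ge0$, $h(z_i)=h_i$ and $g_i\in\partial h(z_i)$.

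The Moreau envelope $f(x)=\min_z\{h(z)+\frac s2\|x-z\|^2\}$ is convex and $s$-smooth. At $x_i$ the minimum is attained at $z_i$, so $f$ has the required value and gradient. Also $f\ge\frac s2\operatorname{dist}(\cdot,\mathcal B)^2$. ∎

**Lemma D.2 (Turn).** *Fix $\varphi\in(0,\pi/8)$ and put $\rho=\cos\varphi$. Let $u,u'$ be unit vectors with $\langle u,u'\rangle=\rho$, and let $u^\perp=(u'-\rho u)/\sin\varphi$. Let $V,G>0$ with $\zeta=V/G$ small; all estimates refer to $\zeta\to0$. There are $G'=(1+o(1))G$ and an integer $K$ with the following property.*

*Run the method on a quadratic with Hessian $sI$, from a point $x^{(0)}$ with gradient $g^{(0)}=G'u^\perp+Vu/2$ and outgoing momentum $d^{(1)}=Vu$. Then, along $x^{(0)},\dots,x^{(K)}$:*

*(i) Each $d^{(k)}$ is a nonnegative combination of $u$ and $u'$, and each $\alpha_k$ is $o(1)$. The outgoing momentum is $d^{(K+1)}=V'u'$, where*
$$
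\log(V^2/V'^2)=(1+s/2+o(1))\,\varphi\zeta .
$$

*(ii) The path has length $O(G)$. The loss decreases at each step, and by $O(GV)$ in total.*

*(iii) Each gradient has the form $g^{(k)}=au'-bu$ with $a,b\in[\rho-o(1),1+o(1)]\,G/\sin\varphi$, and*
$$
\langle g^{(k)},u\rangle\le V/2,\qquad \langle g^{(k)},u'\rangle\ge(1+s-o(1))V'/2 .
$$

*Proof.* Choose an odd $K=\varphi/(s\zeta)+O(1)$, and for now let $G'\in[G/2,2G]$. The momenta and gradients stay in the plane of $u$ and $u'$. By (8), $e_1=3s/2$.

As long as the $e_k$ lie in $[s/4,2s]$, we have $0<m_k\le1$. The identity $\|g^{(k)}\|^2=\|g^{(k-1)}\|^2-2s\Delta_k$ then gives $\|g^{(k)}\|=(1+O(\zeta))G'$ for $k\le K$. Hence $\alpha_k=O(\zeta^2)$ and $v_k=(1+O(\zeta))V$, and (8) becomes $e_{k+1}=2s-e_k+O(\zeta^2)$.

By induction, for $k\le K+1$, we have $e_k=3s/2+O(\zeta)$ for odd $k$ and $e_k=s/2+O(\zeta)$ for even $k$. This proves (ii). It also gives
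$$
\sum_{k=1}^K\alpha_k=(1+O(\zeta))\,\varphi VG/G'^2 .
$$

The signed area spanned by $d^{(k)}$ and $g^{(k)}$ starts at $VG'$ and is multiplied by $\beta_k$ at step $k$. So step $k$ rotates the momentum, in the sense from $u$ to $u^\perp$, by the angle $(1+O(\zeta))\alpha_kG'/V$. The total angle is $(1+O(\zeta))\varphi G/G'$ and depends continuously on $G'$. It therefore equals $\varphi$ for some $G'=(1+O(\zeta))G$. With (5), this proves (i).

Let $\psi\in[0,\varphi]$ be the angle between $u$ and $d^{(k)}$, with $\psi=0$ for $k=0$. Since $p_k=O(1)$,
$$
g^{(k)}=G(\cos\psi\,u^\perp-\sin\psi\,u)+o(G)=\frac{G}{\sin\varphi}\big(\cos\psi\,u'-\cos(\varphi-\psi)\,u\big)+o(G).
$$
Finally, $g^{(k)}=g^{(k-1)}-sd^{(k)}$, so both inner products in (iii) decrease with $k$. The first starts at $V/2$. The second ends at $q_KV'$, and $q_K=(1+s)/2+o(1)$ by (8), because $K+1$ is even. ∎

### D.2 The Trajectory

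Fix $\gamma\in(2,2+s)$. Choose $\delta\in(0,s/4)$ so that
$$
\gamma_\delta:=\frac{2+s}{(1+\delta)(1+2\delta)}>\gamma .
$$
Next choose a small angle $\varphi$, with $\rho=\cos\varphi$, and then a large integer $M$, so that
$$
(1+\delta)\Gamma>1,\qquad\text{where}\quad\Gamma=\rho\sum_{k=0}^M\rho^{k^2}-\sum_{k=1}^{M+1}\rho^{k^2}. \tag{15}
$$
This is possible because, as $M\to\infty$, $\Gamma$ tends to $\rho-(1-\rho)\sum_{k\ge1}\rho^{k^2}=1-O(\varphi)$.

Take unit vectors $u_0,u_1,\dots$ with $\langle u_i,u_j\rangle=\rho^{(i-j)^2}$. For example, normalize the functions $y\mapsto\rho^{2(y-j)^2}$ in $L^2(\mathbb R)$.

The last parameter is a small number $F_1>0$. All asymptotic notation below refers to $F_1\to0$ and is uniform in the indices. Set $V_1=F_1$. The quantities $F_j$ and $V_j$ will be the loss and the speed on entering turn $j$.

- **Run 0** starts at $x_0=0$ with gradient $g_0=V_1u_0$. It takes $\lceil8/V_1\rceil$ steps with momentum $V_1u_0$, and its length is $\ell_0\ge8$. We set $f_0=F_1+(\frac12+\delta)\ell_0V_1$.
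- **Turn $j\ge1$** starts where run $j-1$ ends, at loss $F_j$. It is given by Lemma D.2 with $u=u_{j-1}$, $u'=u_j$, $V=V_j$ and $G=G_j:=(1+\delta)\varphi F_j^{3/4}$. Its outgoing speed is $V_{j+1}$.
- **Run $j\ge1$** takes $n_j=\lceil F_j^{1/4}/V_{j+1}\rceil$ steps with momentum $V_{j+1}u_j$, and its length is $\ell_j=n_jV_{j+1}$. The loss falls by $(\frac12+\delta)\ell_jV_{j+1}$ over the run.

Values and gradients are prescribed only at $x_0$ and at the points of the turns. We count $x_0$ as turn $0$ and put $G_0=G_1$.

We claim that
$$
F_j^{8/7}\le V_j\le F_1(F_j/F_1)^{\gamma/2}\le F_j . \tag{16}
$$
This holds for $j=1$. If it holds at $j$, then $V_j/G_j=o(1)$, so Lemma D.2 applies. Also $\ell_j=(1+o(1))F_j^{1/4}$ and $G_j=o(\ell_j)$. Hence
$$
\log\frac{F_j}{F_{j+1}}=\Big(\frac12+\delta+o(1)\Big)\frac{V_j}{F_j^{3/4}},\qquad
\log\frac{V_j^2}{V_{j+1}^2}=\frac{1+s/2+o(1)}{1+\delta}\,\frac{V_j}{F_j^{3/4}} .
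$$
The second quantity divided by the first is $\gamma_\delta+o(1)$, which lies in $[\gamma,16/7]$. This proves (16) at $j+1$.

We record three consequences.

1. Since $\frac14+\frac87<\frac32$, we have $G_j^2=o(\ell_jV_{j+1})$. This also holds for $j=0$.
2. For $j\ge1$, $F_j-F_{j+1}\asymp\ell_jV_j\gtrsim F_j^{39/28}$. So $F_j\to0$, and
$$
\sum_{j\ge1}\ell_j^2\lesssim\sum_{j\ge1}(F_j-F_{j+1})F_j^{-25/28}\le\int_0^{F_1}y^{-25/28}\,dy<\infty .
$$
3. In the expansion $x_0-x_t=\sum_iy_i(t)u_i$, each $y_i(t)$ is nondecreasing in $t$ and is $O(\ell_i)$. The Gram matrix of the $u_i$ has bounded row sums. Hence $x_t$ converges to a point $x^*$.

### D.3 Verification of the Interpolation Inequalities

Two points of the same turn satisfy (14) with equality. Now let $x_t$ belong to turn $i$ and $x_{t'}$ to turn $j>i$. The right side of (14) is $O(G_i^2)$. We bound the left side in both orders.

**Later plane, earlier point.** Write $g_{t'}=au_j-bu_{j-1}$. For $0\le k\le j-1$, Lemma D.2(iii) gives
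$$
\langle g_{t'},u_{j-1-k}\rangle=\rho^{k^2}(a\rho^{2k+1}-b)\le\rho^{k^2}\langle g_{t'},u_{j-1}\rangle\le V_j/2 .
$$
Split $f_t-f_{t'}-\langle g_{t'},x_t-x_{t'}\rangle$ over the runs and turns between the two points. Run $k$, for $i\le k<j$, contributes at least $\delta\ell_kV_{k+1}$, because $V_j\le V_{k+1}$. Turn $k$ contributes at least $-O(G_k^2)$.

By consequence 1, each turn is absorbed by an adjacent run. The total is at least $\delta\ell_iV_{i+1}/2$, which dominates $G_i^2$.

**Earlier plane, later point.** We must bound $\langle g_t,x_t-x_{t'}\rangle-(f_t-f_{t'})$ from below.

If $i=0$, every step has a nonnegative inner product with $g_0$. The expression is then at least $\ell_0V_1-f_0\ge F_1$, which dominates $G_0^2$.

If $i\ge1$, write $g_t=au_i-bu_{i-1}$. For $k\ge0$,
$$
\langle g_t,u_{i+k}\rangle=\rho^{k^2}(a-b\rho^{2k+1})\ge\rho^{k^2}\langle g_t,u_i\rangle>0 .
$$
So the later turns contribute nonnegatively to the inner product, and
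$$
\langle g_t,x_t-x_{t'}\rangle\ge S-O(G_i^2),\qquad S=\sum_{k=i}^{j-1}\ell_k\langle g_t,u_k\rangle .
$$
There are three cases.

- *$j=i+1$.* Lemma D.2(iii) gives $S\ge(\frac12+\frac s2-o(1))\ell_iV_{i+1}$. On the other hand, $f_t-f_{t'}=(\frac12+\delta+o(1))\ell_iV_{i+1}$, and $\delta<s/4$.
- *$i+2\le j\le i+M$.* Since $\langle g_t,u_{i+1}\rangle\ge b\rho^2(1-\rho^2)\gtrsim G_i$, we have $S\gtrsim F_i$. On the other hand, $f_t-f_{t'}=O(\ell_iV_i)=o(F_i)$.
- *$j>i+M$.* The first $M+1$ runs have length $(1+o(1))F_i^{1/4}$. The bounds on $a$ and $b$ give
$$
S\ge(\Gamma-o(1))\frac{F_i^{1/4}G_i}{\sin\varphi}\ge\big((1+\delta)\Gamma-o(1)\big)F_i .
$$
  On the other hand, $f_t-f_{t'}\le F_i$, and (15) applies.

In each case the margin dominates $G_i^2$. Thus (14) holds for all prescribed pairs once $F_1$ is small. Letting $t'\to\infty$ extends it to the triple $(x^*,0,0)$. Lemma D.1 now supplies a function $f$ with minimum value $0$.

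### D.4 The Rate

AM-MGD on $f$ follows the prescribed trajectory. Inside a turn, all inputs to (2) are prescribed. At the end of a run, $p_t=1/2$ by construction. By monotonicity of the gradient, $p_t\ge1/2$ at every point of the run. So $e_t\le0$ there, and the momentum does not change.

If $x_t$ lies in turn $j\ge1$ or run $j$, then $f(x_t)\ge F_{j+1}\ge F_j/2$. By (16), with constants that may now depend on $F_1$,
$$
t\ge\sum_{k=1}^{j-1}n_k\gtrsim\sum_{k=1}^{j-1}\frac{F_k-F_{k+1}}{V_{k+1}^2}\gtrsim\int_{F_j}^{F_1}y^{-\gamma}\,dy .
$$
Hence $f(x_t)\gtrsim t^{-1/(\gamma-1)}$ for all $t\ge1$. The exponent tends to $1/(1+s)$ as $\gamma\uparrow2+s$.

Given $T$, restrict $f$ to the span of $x^*,g_0,\dots,g_T$. This preserves the first $T$ iterates and the minimum, and it does not enlarge the sublevel set. Rescaling gives Theorem 3.4(b). ∎

## E PROOF OF THE QUADRATIC LOWER BOUND

Write $A=sI-\tau Q$ with $0\preceq Q\preceq I$. Here $\tau=\eta(L-\mu)$, and we assume $\tau\le s/2$. Then $c_t\in[(s-\tau)/2,s/2]$. Set $U_t=f_t/v_t^2$, and fix a small $\delta>0$.

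We first show that a large value of $U_t$ forces polynomial decay. We then show that such a value is reached.

**Lemma E.1.** *Let $I=[-2\delta,2s+\delta]$. There are $U_*$ and $\tau_0>0$ with the following property. If $\tau\le\tau_0$, and at some time $e_t\in I$ and $U_t\ge U_*$, then $f_t\ge t^{-(1/s-1/2)-C\delta}$ for all large $t$. The constant $C$ depends only on $s$.*

*Proof.* Suppose $e_t\in I$, and let $o(1)$ refer to $U_t\to\infty$ and $\tau\to0$. Since $2(s-\tau)f_t\le\|g_t\|^2\le2sf_t$ and $p_t$ is bounded,
$$
\frac{\|d_t-g_t\|^2}{v_t^2}=(2s+o(1))U_t,\qquad \alpha_tU_t=\frac{e_t^+}{2s}+o(1).
$$
By (8), $e_{t+1}=2s-|e_t|+o(1)$. Once the $o(1)$ terms are at most $\delta$, it follows that $e_{t+1}\in I$ and $e_t+e_{t+1}=2s+O(\delta)$.

The identity $U_{t+1}=U_t/\sigma_t-m_{t+1}$ gives
$$
U_{t+1}-U_t=\frac{1+s/2}{2s}\,e_t-m_{t+1}+O(\delta).
$$
Using $m_t=(1+c_t-e_t)/2$ over two steps,
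$$
m_{t+1}+m_{t+2}=1-\frac s2+O(\delta),\qquad U_{t+2}-U_t=s+O(\delta).
$$
A single step changes $U_t$ by a bounded amount. So for large $U_*$ these estimates hold at all later times, and $U_t=(s/2+O(\delta))t+O(1)$.

Since $f_{t-1}/f_t=1+m_t/U_t$, we get
$$
\log\frac{f_t}{f_{t+2}}\le\frac{2/s-1+O(\delta)}{t}+O(t^{-2}).
$$
Summing over every second $t$ proves the lemma. ∎

Call an active step *regular* if $e_t\le2s+\delta$. While $d_t\ne0$, we have $\beta_t>0$, because $c_t>0$. Define
$$
B_t=\prod_{k=1}^{t-1}\beta_k,\qquad E_t=\frac{v_t^2}{B_t},\qquad \Omega_t=\frac{d_t\wedge x_t}{B_t},
$$
where the exterior product has norm $\|x\wedge y\|^2=\|x\|^2\|y\|^2-\langle x,y\rangle^2$. The update and (5) give
$$
E_t-E_{t+1}=(r_t-1)E_{t+1}=\frac{\alpha_tc_tv_t^2}{B_{t+1}}, \tag{17}
$$
$$
\Omega_N=\tau\Big(x_0\wedge Qx_0+\sum_{t=1}^{N-1}\frac{\alpha_t}{B_{t+1}}\,x_t\wedge Qx_t\Big). \tag{18}
$$

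**Lemma E.2.** *Suppose that $d_t\ne0$ for all $t$, and that $\|x_t\|\le Kv_t$ at every regular step. Then $E_t\to0$, and*
$$
\|\Omega_N\|\le C_*\tau E_{N-1}\qquad\text{for all }N\ge2,
$$
*where $C_*$ depends only on $s$, $\delta$ and $K$.*

*Proof.* By (8), an inactive step raises $e_t$ by at least $s$. So infinitely many steps are active. Also by (8), we always have $e_{t+1}\le2s+2(r_t-1)$.

Suppose $E_t\not\to0$. Then $r_t\to1$ and $\alpha_t\to0$, so all late active steps are regular. At those steps $e_t\le(1+K)^2\alpha_t\to0$. But then (8) makes the next step active with $e_{t+1}\ge s-o(1)$, a contradiction.

Next we show that, for $t\ge2$,
$$
\frac{\alpha_t\|x_t\|^2}{B_{t+1}}\le C(E_{t-1}-E_{t+1}). \tag{19}
$$
At a regular step this follows from (17). At any other active step, $r_{t-1}-1>\delta/2$, and hence $e_t\le C(r_{t-1}-1)$. Then (5) and (17) give
$$
\frac{\alpha_t\|g_t\|^2}{B_{t+1}}\le e_tE_t\le C(E_{t-1}-E_t).
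$$
Since $\|x_t\|\le2\|g_t\|/s$, (19) follows. By (18) and (19), $\|\Omega_t-\Omega_N\|\le C_*\tau E_{N-1}$ for all $t\ge N$.

It remains to show that $\liminf_t\|\Omega_t\|=0$. As $E_t\to0$, it suffices to find infinitely many $t$ with $\|x_t\|\le Cv_t$. Every regular step is such a time.

If step $t$ is active and not regular, then $r_{t-1}>1+\delta/2$, which bounds $\alpha_{t-1}$ away from zero. By (5),
$$
\alpha_{t-1}\|g_{t-1}\|^2\le v_{t-1}^2+2v_{t-1}\|g_{t-1}\| .
$$
So $t-1$ is such a time. ∎

*Proof of Theorem 3.5(b).* Choose $\delta$ so that $C\delta<\varepsilon$ in Lemma E.1. By homogeneity we may assume $\|x_0\|=1$. Condition (3) then says that $\|x_0\wedge Qx_0\|\ge\varepsilon$.

First take $\tau=0$. The iterates are multiples of $x_0$ and follow (9) with $a=s$. Their momentum never vanishes. For $s\le2/7$ this is Lemma A.2. For $s=1$, the sequence $m_t$ repeats the cycle $\frac12,-\frac12,\frac72,\frac52,\frac32$.

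At regular steps of this scalar trajectory, $\|x_t\|/v_t=|p_t|/s$ is bounded. Choose $K$ above this bound, and also so large that $\|x_t\|>Kv_t$ implies $U_t\ge U_*$ for all $\tau\le s/2$.

Lemma E.2 gives $E_t\to0$ for $\tau=0$. Fix $N\ge2$ with $C_*E_{N-1}<\varepsilon/2$. At $\tau=0$, the bracket in (18) is $x_0\wedge Qx_0$ times a scalar that is at least one. Its norm is therefore at least $\varepsilon$.

The update is continuous wherever $d_t\ne0$, and the admissible pairs $(Q,x_0)$ lie in a compact set. Hence, for all sufficiently small $\tau>0$, uniformly in these pairs,
$$
\|\Omega_N\|>\tau\varepsilon/2>C_*\tau E_{N-1}.
$$
So a hypothesis of Lemma E.2 fails, in one of two ways.

- Some regular step has $\|x_t\|>Kv_t$. Then Lemma E.1 gives the claimed bound.
- There is a first $t$ with $d_{t+1}=0$. That step is active, so $\Delta_t=0$ by (4). The distinct points $x_{t-1}$ and $x_t$ then have equal loss, so $x_t$ is not the unique minimizer. The method stays at $x_t$, and the bound holds trivially. ∎
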